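\documentclass[12pt]{article}
\usepackage[letterpaper,hmargin=27mm,vmargin=23mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\V}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cond}{\stackrel{d}{\longrightarrow}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\allowdisplaybreaks

\title{A Combinatorial Central Limit Theorem for Two-Way Stratified Randomization with Arbitrary Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When units are classified by two crossed factors and the number treated is fixed at every level of both, the assignment is a uniformly random binary matrix with given row and column sums. We prove that linear statistics of this matrix are asymptotically normal at the root-sample-size scale, with no assumption on the margins or on the shape of the matrix. If the treatment probabilities are bounded away from one, a Lindeberg condition suffices at every scale and every degree of sparsity. The combinatorial central limit theorems for ordinary and stratified permutations are the case of unit margins. A Wasserstein bound also covers power-law margins. We apply the results to instrumental variables tests with two-way fixed effects.
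\begin{description}
\item[Keywords:] Binary contingency table, combinatorial central limit theorem, random graph with given degrees, randomization inference, Rasch model.
\end{description}
\end{abstract}

\section{Introduction}
Experimental units often belong to two systems of strata at once: subjects and periods, buyers and sellers, or the rows and columns of a field. Balancing the treatment in both systems means drawing a binary matrix uniformly among those with prescribed margins. The same distribution arises when two-way fixed effects are removed from a logit model by conditioning \citep{Rasch,BC}. It is also the law of a random bipartite graph with given degrees.

For a single system of strata the theory is well developed. \citet{Tuv} extends the combinatorial central limit theorem (CLT) of \citet{Hoeffding} and \citet{Motoo} to strata of any number and size, and \citet{TYD} obtain the matching Berry--Esseen bound. Both arguments use the independence of the strata and the symmetry within each. A second stratification destroys both properties. No two rows need be independent or exchangeable, and the treatment probabilities have no closed form. Parts of the matrix may be frozen or nearly so.

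We show that normality nevertheless holds without restrictions on the strata. Our first theorem applies to \emph{every} sequence of margins, provided the variance is of the order of the sample size. The second covers all smaller scales under a Lindeberg condition and one-sided overlap, and it contains the theorem of \citet{Tuv}. The third gives an error bound that allows heavy-tailed margins.

Earlier work on this distribution at the scale of its fluctuations requires regular margins of some kind. Precise counts are available for sparse margins \citep{GMW}, nearly equal margins \citep{LW}, and dense margins whose maximum entropy probabilities stay away from zero and one \citep{BH,IM}. \citet{GO} estimate subgraph probabilities for a class of sparse degrees that includes power laws. The CLTs of \citet{BR} and \citet{Janson} concern sparse graphs under moment conditions on the degrees. \citet{DLP} prove a CLT for conditioned Poisson tables, with a variance of the same form as ours, and \citet{TLSD} study designs that randomize rows and columns separately. We know of no earlier CLT for binary matrices with arbitrary margins.

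The proofs use no enumeration formula. Their starting point is the spectral gap that \citet{FQW} established for all margins by the method of \citet{Caputo}. We turn it into variance bounds for polynomials in the entries; see \citet{AJKPV} for the general principle that spectral gaps control covariances. These bounds let us replace a linear statistic by a signed count of $2\times2$ switches, which satisfies an exact Stein identity. Counting switches goes back to \citet{McKay}, and the same configurations underlie the conditional logit estimator studied by \citet{Jochmans}.

Section \ref{sec:main} states the three theorems. Section \ref{sec:rel} expresses their hypotheses in terms of the margins. Section \ref{sec:IV} treats instrumental variables (IVs). All proofs are in the appendices.

\section{Main results}\label{sec:main}
A \emph{layout} is an $m\times n$ array of units, or cells, $u=(i,j)$, with feasible row sums $r_i$ and column sums $c_j$. Its assignment $Z$ is uniform on the binary matrices with these margins, and $N\equiv\sum_ir_i$ units are treated. A \emph{design} consists of $S\ge1$ independently randomized layouts, with $M$ units in all. For fixed real scores $a_u$, let
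\[
p_u\equiv\E Z_u,\quad v_u\equiv p_u(1-p_u),\quad T\equiv\sum_ua_u(Z_u-p_u),\quad\sigma^2\equiv\V T,\quad\tau^2\equiv\sum_uv_ua_u^2 .
\]
Adding row and column effects to the scores does not change $T$. The scores are \emph{centered} if $\sum_jv_{ij}a_{ij}=\sum_iv_{ij}a_{ij}=0$ in every row and column of every layout. This can always be arranged by taking weighted least squares residuals. Limits are taken along a sequence of designs in which all of these quantities may vary.

\begin{theorem}[Combinatorial CLT for arbitrary margins]\label{thm:all}
Consider any sequence of designs with $M\to\infty$. Suppose that
\begin{enumerate}[label=(\alph*)]
\item $\lim_{K\to\infty}\limsup M^{-1}\sum_ua_u^21(|a_u|>K)=0$;
\item $\liminf\sigma^2/M>0$.
\end{enumerate}
Then $T/\sigma\cond\cN(0,1)$. If $S=1$ and $\min(m,n)\to\infty$, then under (a) alone
\begin{equation}\label{eq:var}
\sigma^2=\min_{\alpha,\beta}\sum_{i,j}v_{ij}(a_{ij}-\alpha_i-\beta_j)^2+o(M).
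\end{equation}
\end{theorem}

In sparse designs, bounded scores have variance $o(M)$. The next theorem does not fix the scale.

\begin{theorem}[Lindeberg CLT]\label{thm:lind}
Fix $\rho>0$ and suppose that
\begin{enumerate}[label=(\alph*)]
\item in each layout, $\max_up_u\le1-\rho$ or $\min_up_u\ge\rho$;
\item the scores are centered and $\tau>0$.
\end{enumerate}
Then $c_\rho\tau^2\le\sigma^2\le16\tau^2$, where $c_\rho>0$ depends only on $\rho$. If also
\begin{equation}\label{eq:lind}
\tau^{-2}\sum_uv_ua_u^21(|a_u|>\epsilon\tau)\to0\quad\text{for every }\epsilon>0,
\end{equation}
then $T/\sigma\cond\cN(0,1)$.
\end{theorem}

\begin{remark}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Neither theorem restricts the number of layouts or their shapes. Theorem \ref{thm:all} allows treatment probabilities that tend to zero and to one in the same layout.
\item Let layout $s$ be $n_s\times n_s$ with $n_s\ge2$ and unit margins. Then $Z$ is a stratified permutation, $p_u=1/n_s\le1/2$, and $\sigma^2/4\le\tau^2\le\sigma^2$ for centered scores. Theorem \ref{thm:lind} becomes Theorem 2.1 of \citet{Tuv}. Random scores and margins are handled by conditioning on them.
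\item The two factors must be completely crossed, or some other assumption is needed. If the available cells form one long cycle and all margins equal one, there are only two assignments.
\item We do not know whether the overlap condition (a) can be dropped from Theorem \ref{thm:lind}. The fully general problem therefore remains open when $\sigma^2=o(M)$.
\end{enumerate}
\end{remark}

For the error bound, take one layout with no empty rows or columns. A \emph{partner} of a treated cell $(i,j)$ is a treated cell $(k,l)$ with $Z_{il}=Z_{kj}=0$. Flipping these four entries is a \emph{switch}. Given $\delta\in(0,1]$, call row $k$ \emph{light} if $r_kc_{\max}\le N/\delta$, and column $l$ light if $r_{\max}c_l\le N/\delta$. A cell is light if both its row and its column are. The margins are \emph{$\delta$-switchable} if the event
\[
\cG\equiv\{\text{every treated cell has at least $\delta N$ light partners}\}
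\]
has probability at least $1-N^{-20}$. Put $\eta\equiv\max(r_{\max},c_{\max})/N$, and let $d_W$ be the $L^1$ Wasserstein distance.

\begin{theorem}\label{thm:BE}
There is an absolute constant $C$ such that, for $\delta$-switchable margins, centered scores with $\tau=1$, and any $\epsilon\in(0,\infty]$, we have $|\sigma^2-1|\le C\delta^{-C}\sqrt\eta$ and
\[
d_W\bigl(T,\cN(0,1)\bigr)\le C\delta^{-C}\Bigl\{\sqrt\eta+\Bigl(\sum_uv_ua_u^41(|a_u|\le\epsilon)\Bigr)^{1/2}+\sum_uv_ua_u^21(|a_u|>\epsilon)\Bigr\}.
\]
\end{theorem}

\section{Relation to conditions on degree sequences}\label{sec:rel}
The hypotheses of Theorems \ref{thm:lind} and \ref{thm:BE} can often be read off the margins.

\begin{proposition}\label{prop:margins}
Consider a layout with no empty rows or columns.
\begin{enumerate}[label=(\alph*)]
\item $\max_up_u\le r_{\max}c_{\max}/N$.
\item If $\max_up_u\le1-\rho$, then $r_{\max}c_{\max}\le2N/\rho$. If moreover $N\ge C\rho^{-C}$ for a suitable absolute constant $C$, the margins are $(\rho^5/8)$-switchable.
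\item If the $c_{\max}$ largest row sums and the $r_{\max}$ largest column sums add up to at most $N/4$, the margins are $(1/2)$-switchable.
\end{enumerate}
\end{proposition}

By (a), Theorem \ref{thm:lind} applies whenever $r_{\max}c_{\max}\le(1-\rho)N$. It also applies to all biregular layouts, where $p_u$ is constant. Part (c) is a bipartite form of the condition used by \citet{GO}. It holds for large $N$, with $\eta\to0$, if the ordered margins satisfy $r_i\le C(N/i)^\alpha$ and $c_j\le C(N/j)^\alpha$ for a fixed $\alpha<1$. Theorem \ref{thm:BE} thus covers power-law degrees with any exponent above two, for which overlap may fail.

\section{Two-way stratified randomization inference with IVs}\label{sec:IV}
In the model of \citet{IR}, responses $Y$ and doses $D$ satisfy $Y-\beta D=r_C$, where the control responses $r_C$ are fixed. Let a binary instrument $Z$ be assigned by a design as above. To test $H_0:\beta=\beta_0$, compute from $Y-\beta_0D$ a score vector $q_u\in\mathbb R^k$ for each unit, with $k$ fixed. Put $Q\equiv\sum_uq_u(Z_u-p_u)$, and let $\Sigma$ be its covariance matrix under $H_0$.

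\begin{proposition}\label{prop:IV}
Suppose that $M\to\infty$, that $M^{-1}\sum_u\|q_u\|^{2+\kappa}$ is bounded for some $\kappa>0$, and that $\liminf\lambda_{\min}(\Sigma)/M>0$. Then $Q'\Sigma^{-1}Q\cond\chi^2_k$ under $H_0$, whatever the margins. If $S=1$ and $\min(m,n)\to\infty$, then $\Sigma$ may be replaced by $\sum_uv_u\tilde q_u\tilde q_u'$, where $\tilde q$ is the centered version of $q$.
\end{proposition}

\begin{remark}
Suppose instead that the $Z_{ij}$ are independent with log odds $\alpha_i+\beta_j$. The proposition then applies conditionally on the margins, with no bound on the fixed effects. When the row sums are equal, $p_{ij}=c_j/m$. In general $p$ and $\Sigma$ can be simulated in polynomial time \citep{BBV}.
\end{remark}

\appendix
\section{Auxiliary results}\label{app:aux}
Except in Lemma \ref{lem:reduce}, this appendix concerns one layout with arbitrary margins. Write $Z_i$ for row $i$. Conditionally on some rows, the remaining matrix is uniform given its margins. Every statement can be transposed. For a pair of rows $e$, let $h_eF\equiv F-\E[F\mid Z_i,\,i\notin e]$, and put $H\equiv\sum_eh_e$. Switches connect all matrices with the given margins \citep{Ryser}, so $\ker H$ consists of the constants.

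\citet[Theorem 5.1 and the proof of Lemma 4.1]{FQW} show that for every $g$,
\begin{equation}\label{eq:FQW}
\sum_{|e\cup e'|=3}\E[h_eg\,h_{e'}g]\ge0,\qquad\sum_{|e\cup e'|=4}\E[h_eg\,h_{e'}g]\ge0 .
\end{equation}
For completeness, here is a short version of their proof. Projections for disjoint pairs commute, which gives the second inequality. The first follows by summing over triples of rows, once we know that $H^2\succeq H$ for three rows. There $H=3-\sum_kP_k$ with $P_k\equiv\E[\,\cdot\mid Z_k]$. We must show that a nonconstant eigenfunction of $\sum_kP_k$ has eigenvalue $\lambda\le2$.

Suppose some transposition of two columns with equal sums changes the eigenfunction. Antisymmetrizing gives an eigenfunction $g$ for which $P_kg$ vanishes unless the two columns differ in row $k$. They differ in at most two rows. Hence $\lambda^2\|g\|_2^2\le2\sum_k\|P_kg\|_2^2=2\lambda\|g\|_2^2$.

Otherwise the eigenfunction depends only on the numbers $b_k$ of columns of sum two that miss row $k$. Their law is proportional to $\prod_k1/(b_k!(b_k+d_k)!)$ for fixed integers $d_k$, with $\sum_kb_k$ fixed. Take two states that differ by moving one unit between two coordinates. Conditioning on the third coordinate gives the same law from both. Conditioning on either of the other two gives laws that can be coupled at adjacent states, by log-concavity \citep{Efron}. So $\sum_kP_k$ at most doubles Lipschitz constants, and again $\lambda\le2$.

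\begin{lemma}\label{lem:block}
Let auxiliary variables, independent of $Z$, select a set $\mathcal R$ of rows and a set $\mathcal C$ of columns, each row and column independently with probability $\lambda$. Let $\tilde F$ be a complex function of these variables and of the entries outside the rows $\mathcal R$. Then every real function $F$ of $Z$ satisfies $\V F\le\lambda^{-2}\E|F-\tilde F|^2$. If $\tilde F$ may depend on all entries outside $\mathcal R\times\mathcal C$, the same holds with $\lambda^{-4}$.
\end{lemma}
\begin{proof}
Write $F-\E F=Hg$ and put $G\equiv\sum_{e\subset\mathcal R}h_eg$. Then $\E[G\tilde F]=0$ and $\E[GF]=\lambda^2\V F$. By \eqref{eq:FQW},
\[
\E G^2=\sum_{e,e'}\lambda^{|e\cup e'|}\E[h_eg\,h_{e'}g]\le\lambda^2\V F.
\]
The Cauchy--Schwarz inequality gives the first claim. In particular $\V F\le\lambda^{-2}\E\V(F\mid\mathcal R,(Z_i)_{i\notin\mathcal R})$. Apply the transposed claim to this conditional variance.
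\end{proof}

Call $F$ \emph{additive} if $F=\sum_if_i(Z_i)$. For a multilinear polynomial $F$ in the entries and a set of cells $I$, let $\partial_IF$ be the mixed partial derivative.

\begin{lemma}\label{lem:var}~
\begin{enumerate}[label=(\alph*)]
\item An additive $F$ satisfies $\V F\le4\sum_i\V f_i$, and $\|F-\E F\|_q\le C_q\|(\sum_if_i^2)^{1/2}\|_q$ for $q=2,4,8,\dots$
\item $\sigma^2\le16\tau^2$ and $\E T^4\le C(\tau^4+\sum_uv_ua_u^4)$.
\item Let $F=\sum_e\zeta_e$, where $\zeta_e$ depends only on the two rows in $e$. Then $\V F\le Cm\sum_e\E\zeta_e^2$, and $\E(F-G)^2\le36\sum_e\E\zeta_e^2$ for some additive $G$.
\item For each cell let $Y_u$ be either $Z_u$ or $1-Z_u$, and put $Y_I\equiv\prod_{u\in I}Y_u$. A multilinear polynomial of degree at most four satisfies $\V F\le C\sum_{I\ne\emptyset}\E[Y_I(\partial_IF)^2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\varepsilon_i,\varepsilon_j'$ be independent random signs. Apply Lemma \ref{lem:block} with $\mathcal R=\{i:\varepsilon_i=1\}$ and $\mathcal C=\{j:\varepsilon_j'=1\}$.

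For the variances in (a) and (b), take $\tilde F=F-G$ with $G=\sum_i\varepsilon_if_i$ (after centering $f_i$) or $G=\sum_{i,j}\varepsilon_i\varepsilon_j'a_{ij}(Z_{ij}-p_{ij})$. For higher moments, let $Z'$ be obtained by resampling the selected entries, so that $F(Z)-F(Z')=G(Z)-G(Z')$. With $\bar F\equiv F-\E F$, the lemma and H\"older's inequality give $\V(\bar F^k)\le C_k\|\bar F\|_{2k}^{2k-2}\|G\|_{2k}^2$. Induction over $k=1,2,4,\dots$ yields $\|\bar F\|_{2k}\le C_k\|G\|_{2k}$. Now use Khintchine's inequality, twice in case (b). There $\sum_ua_u^2(Z_u-p_u)^2$ is linear in $Z$, with mean $\tau^2$ and variance at most $16\sum_uv_ua_u^4$.

For (c), take any functions $\psi_i(Z_i)$ and approximate $F-\sum_i\psi_i$ by $\sum_{i<k}(1-\varepsilon_i)(1-\varepsilon_k)\zeta_{ik}-\sum_i(1-\varepsilon_i)\psi_i$. This gives
\[
\V\Bigl(F-\sum_i\psi_i\Bigr)\le4\sum_i\E\Bigl(\sum_k\zeta_{ik}-\psi_i\Bigr)^2+4\sum_e\E\zeta_e^2.
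\]
The first claim follows with $\psi_i=0$. For the second take $\psi_i=\E[\sum_k\zeta_{ik}\mid Z_i]$ and apply (a) conditionally on $Z_i$.

For (d), replace the signs by uniform fifth roots of unity. Define $\tilde F$ by substituting $(1-\varepsilon_i\varepsilon_j')Y_{ij}$ for $Y_{ij}$ in $F$. Taylor's formula gives
\[
\tilde F-F=\sum_{I\ne\emptyset}\pm Y_I\,\partial_IF\prod_{(i,j)\in I}\varepsilon_i\varepsilon_j'.
\]
Two of these products are orthogonal unless the two sets have the same row and column counts. At most $4!$ sets share given counts.
\end{proof}

\begin{lemma}\label{lem:neg}
If $r_i\ge r_k$, then $p_{ij}\ge p_{kj}$. Two distinct entries of a row are nonpositively correlated.
\end{lemma}
\begin{proof}
Given $Z_i+Z_k$, row $i$ receives a uniform subset, of at least half the size, of the columns where the two rows differ. This proves the first claim.

For the second, delete empty columns. The product $\prod_{k\ne i}e_{r_k}(x)$ of elementary symmetric polynomials is real stable. Differentiate it $c_j-1$ times in each $x_j$, keep the multiaffine part, and replace $x_j$ by $x_j/c_j$. These operations preserve stability \citep{COSW}, and the result is a multiple of the generating polynomial of $(1-Z_{ij})_j$. Binary variables with a real stable generating polynomial are nonpositively correlated \citep{BBL}.
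\end{proof}

Let $T_s,\sigma_s,\tau_s$ refer to layout $s$. From now on, point masses count as normal laws.

\begin{lemma}\label{lem:reduce}
Let $\tau=O(1)$ and $\ell(\epsilon)\equiv\sum_uv_ua_u^21(|a_u|>\epsilon)\to0$ for every $\epsilon>0$. Suppose that, for every subsequence and every choice of layouts with $\liminf\tau_s>0$, all weak limit points of $T_s$ are normal. Then $\E e^{\mathrm i\lambda T}-e^{-\lambda^2\sigma^2/2}\to0$ for every real $\lambda$.
\end{lemma}
\begin{proof}
By independence the difference is at most $\sum_s|\E e^{\mathrm i\lambda T_s}-e^{-\lambda^2\sigma_s^2/2}|$ in modulus. Split $T_s=T_s'+T_s''$ according to whether $|a_u|\le\epsilon$. Lemma \ref{lem:var}(b) gives $\E T_s'^4\le C\tau_s^2(\tau_s^2+\epsilon^2)$ and $\sum_s\E T_s''^2\le16\ell(\epsilon)$. In particular the $T_s^2$ are uniformly integrable.

Fix $\kappa\in(0,1)$. Boundedly many layouts have $\tau_s\ge\kappa$, and their terms tend to zero by hypothesis. By Taylor's formula each other term is at most $C_\lambda(\E|T_s'|^3+\E T_s''^2+\sigma_s^4)$. These add up to $O(\kappa+\epsilon+\ell(\epsilon))$.
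\end{proof}

\paragraph*{Switching statistics}
A \emph{tetrad} is a quadruple $t=(i,j,k,l)$ with $k\ne i$ and $l\ne j$; we also regard it as a set of four cells. Let $\chi_t$ be the array equal to $1$ at $(i,j),(k,l)$, to $-1$ at $(i,l),(k,j)$, and to $0$ elsewhere. If an array $x$ has zero margins and $\bar r,\bar c$ are probability vectors, then
\begin{equation}\label{eq:cycle}
x=\sum_tx_{ij}\bar r_k\bar c_l\,\chi_t .
\end{equation}
Let $1_t^+\equiv Z_{ij}Z_{kl}(1-Z_{il})(1-Z_{kj})$, and let $1_t^-$ indicate the opposite pattern. By switching, both have the same mean $q_t$. For weights $w_t$, put
\[
T^w\equiv\sum_tw_t(1_t^+-1_t^-),\qquad\Delta_t\equiv\sum_ua_u\chi_t(u),\qquad\Gamma\equiv\sum_tw_t\Delta_t1_t^+ .
\]
Switching also gives, for every function $f$,
\begin{equation}\label{eq:stein}
\E[T^wf(T)]=\sum_tw_t\E\bigl[1_t^+\{f(T)-f(T-\Delta_t)\}\bigr].
\end{equation}
In particular $\E T^w=0$ and $\E[T^wT]=\E\Gamma$. The terms of $T^w$ that involve a cell $u$ have the form $Z_uA_u-(1-Z_u)B_u$, where $A_u,B_u$ are polynomials in the other entries. Thus
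\begin{equation}\label{eq:AB}
\partial_uT^w=A_u+B_u,\qquad\E[Z_uA_u]=\E[(1-Z_u)B_u]=\sum_tw_tq_t\chi_t(u).
\end{equation}
A \emph{test function} is a function $f$ with $f,f',f''$ bounded. If $W$ has mean zero and bounded variance, and $\E[Wf(W)]-\V(W)\E f'(W)\to0$ for all test functions, then all limit points of $W$ are normal. This is seen by taking sines and cosines.

\section{Proof of Theorem \ref{thm:all}}
By Lemma \ref{lem:var}(b) and assumption (a), we may truncate and rescale so that $|a_u|\le1$. Apply Lemma \ref{lem:reduce} to the scores $a_u/\sqrt M$. It remains to prove \eqref{eq:var} and to show, for one layout with $mn\to\infty$, that all limit points of $W\equiv T/\sqrt{mn}$ are normal. After passing to a subsequence and transposing, either $m,n\to\infty$ (Steps 1--3) or $n$ is fixed (Step 4).

\paragraph*{Step 1: Removing the nearly frozen cells}
Order the margins so that $p_{ij}$ is nonincreasing in $i$ and $j$ (Lemma \ref{lem:neg}). Put $\|x\|_v^2\equiv(mn)^{-1}\sum_uv_ux_u^2$. For $K$ a power of two, divide the rows into $K$ classes by the value of $\lceil Ki/m\rceil$, and likewise the columns. Let $\Omega_K$ be the union of those blocks of this grid on which $1/K\le p_u\le1-1/K$ throughout. These sets increase with $K$. Any other block has $v_u\le1/K$ throughout or is one of at most $4K$ blocks crossed by the two level curves of $p$. Hence $\|1_{\Omega_K^c}\|_v^2\le C/K$.

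Let $b^K$ be the orthogonal projection of $a$ onto the centered arrays supported on $\Omega_K$. On $\Omega_K$ we have $a_{ij}-b^K_{ij}=\alpha_i-\beta_j$, and this array has norm at most one there. Since $v_u\ge1/(2K)$ on $\Omega_K$, its mean square on each block $\cI\times\mathcal J\subset\Omega_K$ is at most a constant $C_K$. Writing $\bar\alpha_\cI$ for the mean of $\alpha$ over $\cI$, we get
\begin{equation}\label{eq:osc}
\frac1{|\cI|}\sum_{i\in\cI}(\alpha_i-\bar\alpha_\cI)^2+\frac1{|\mathcal J|}\sum_{j\in\mathcal J}(\beta_j-\bar\alpha_\cI)^2\le C_K .
\end{equation}
Now $\alpha_i$ is the $v$-weighted mean of $a_{ij}+\beta_j$ over the cells of $\Omega_K$ in row $i$, and similarly for $\beta_j$. So \eqref{eq:osc} implies $\max_u|b_u^K|\le C_K$.

Fix $\epsilon>0$. We claim that for some $K$, bounded in terms of $\epsilon$, there is an array $\tilde g$ of row and column effects with
\begin{equation}\label{eq:approx}
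\|a-b^K-\tilde g\|_v\le C\epsilon .
\end{equation}
Take $K'>K$, and now write $a-b^{K'}=g$ on $\Omega_{K'}$ with $g_{ij}=\alpha_i-\beta_j$. These effects also satisfy \eqref{eq:osc} on the blocks of $\Omega_K$. For $L\ge1$, let $\phi$ be a primitive of the indicator of $\bigcup_\cI[\bar\alpha_\cI-L,\bar\alpha_\cI+L]$, and put $\tilde g_{ij}\equiv\phi(\alpha_i)-\phi(\beta_j)$. Then $|\tilde g|\le\min(|g|,2KL)$. By \eqref{eq:osc}, $\tilde g=g$ on $\Omega_K$ outside a set $\mathcal X$ of at most $C_Kmn/L^2$ cells. Therefore
\[
|a-b^K-\tilde g|\le|b^{K'}-b^K|+C_K1_{\mathcal X}+2\cdot1_{\Omega_K^c}+2KL\,1_{\Omega_{K'}^c}.
\]
If $K\ge\epsilon^{-2}$, we can choose $L$ and then $K'$, depending only on $K$ and $\epsilon$, so that the last three terms have norm at most $C\epsilon$. Iterate the map $K\mapsto K'$. The increments $b^{K'}-b^K$ are orthogonal and their squared norms add up to at most one. So one of the first $\lceil\epsilon^{-2}\rceil$ increments has norm at most $\epsilon$, which proves \eqref{eq:approx}. Write $b\equiv b^K$. In Steps 2 and 3, $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, while $C$ does not.

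\paragraph*{Step 2: Decomposition into switches}
The array $x_u\equiv v_ub_u$ is bounded, has zero margins and is supported on $\Omega_K$. By monotonicity, each column meets $\Omega_K$ in consecutive row classes. Let $d_j$ be the column sums of $x$ over the first class $\cI_1$. Then $\sum_jd_j=0$, and $d_j=0$ unless column $j$ meets $\Omega_K$ in both $\cI_1$ and $\cI_2$. Subtract from $x$ the following two arrays:
\begin{itemize}
\item the array equal to $x_{ij}-d_j/|\cI_1|$ on the rows $\cI_1$;
\item the array equal to $d_j/|\cI_1|$ on the rows $\cI_1$ and to $-d_j/|\cI_2|$ on the rows $\cI_2$.
\end{itemize}
Each has zero margins and is supported on a rectangle made of blocks of $\Omega_K$. The remainder vanishes on $\cI_1$, and we continue with $\cI_2$. Apply \eqref{eq:cycle} on each rectangle, with uniform $\bar r$ and $\bar c$. This gives $x=(mn)^{-1}\sum_{t\subset\Omega_K}\lambda_t\chi_t$ with $\lambda_t=O(1)$.

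Next we bound $q_t$ from below for most $t\subset\Omega_K$. Fix $i,k,j$, and put $F\equiv Z_{ij}(1-Z_{kj})$, $G_l\equiv Z_{kl}(1-Z_{il})$ and $y_l\equiv\Cov(F,G_l)$. Lemma \ref{lem:var}(a) for columns gives
\[
\sum_ly_l^2=\Cov\Bigl(F,\sum_ly_lG_l\Bigr)\le\Bigl(\sum_ly_l^2\Bigr)^{1/2},
\]
so $\sum_ly_l^2\le1$. For $t\subset\Omega_K$, Lemma \ref{lem:neg} gives $\E F\ge K^{-2}$ and $\E G_l\ge K^{-2}$. Hence $q_t\ge K^{-4}/2$ for all but $O(1)$ values of $l$. Put $w_t\equiv\lambda_t/(mnq_t)$ for these tetrads and $w_t\equiv0$ for all others. Then
\begin{equation}\label{eq:wdense}
w_t=O\Bigl(\frac1{mn}\Bigr),\qquad\sum_u\Bigl(\sum_tw_tq_t\chi_t(u)-v_ub_u\Bigr)^2=o(mn).
\end{equation}

\paragraph*{Step 3: Asymptotic normality when $m,n\to\infty$}
The derivatives $\partial_IA_u$ and $\partial_IB_u$ are $O(1/n)$ when $I$ is one cell in the row of $u$. They are $O(1/m)$ when $I$ is one cell in its column, and $O(1/(mn))$ for the $O(mn)$ other relevant sets. By Lemma \ref{lem:var}(d), $A_u$ and $B_u$ have variances $O(1/m+1/n)$.

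Now \eqref{eq:AB} and \eqref{eq:wdense} show that $A_u-(1-p_u)b_u$ and $B_u-p_ub_u$ tend to zero in mean square, on average over $u$. Here we use that they vanish off $\Omega_K$ and that $p_u$ is bounded away from $0$ and $1$ on $\Omega_K$. Thus $\sum_u\E(\partial_uT^w-b_u)^2=o(mn)$. The squares of the higher derivatives of $T^w$ add up to $O(m+n)$. Lemma \ref{lem:var}(d) gives $\V(T^w-\sum_ub_uZ_u)=o(mn)$. By \eqref{eq:approx} and Lemma \ref{lem:var}(b),
\[
\|T^w-T\|_2\le(C\epsilon+o(1))\sqrt{mn},\qquad|\E\Gamma-\sigma^2|\le(C\epsilon+o(1))mn .
\]
Lemma \ref{lem:var}(d) also gives $\V\Gamma=O(mn)$. For a test function $f$, Taylor's formula in \eqref{eq:stein} yields
\[
(mn)^{-1/2}\E[T^wf(W)]=(mn)^{-1}\E[\Gamma f'(W)]+o(1)=(mn)^{-1}\E\Gamma\,\E f'(W)+o(1).
\]
Since $\epsilon$ is arbitrary, $\E[Wf(W)]-\V(W)\E f'(W)\to0$.

By \eqref{eq:wdense}, $\E\Gamma/(mn)=\|b\|_v^2+o(1)$. The distance from $a$ to the row and column effects lies between $\|b\|_v$ and $\|b\|_v+C\epsilon$. This proves \eqref{eq:var}.

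\paragraph*{Step 4: A fixed number of columns}
Let $\nu_x$ be the number of rows equal to $x\in\{0,1\}^n$. By Lemma \ref{lem:var}(a), $\V\nu_x\le4\E\nu_x$. Along a subsequence, $\E\nu_x/m\to\mu_x$, and $(\nu-\E\nu)/\sqrt m$ converges in law to some $\xi$. Both $\nu_x/m$ and $\xi_x$ vanish in the limit when $\mu_x=0$.

The law of $\nu$ is proportional to $\prod_x1/\nu_x!$ on the nonnegative integer points of a rational affine space. This space is obtained by fixing the column sums and the number of rows with each sum. So $\nu$ is a conditioned Poisson vector, as in \citet{Haberman}. Let $\mathcal Z$ be the space of its directions that vanish where $\mu_x=0$. Then $\xi\in\mathcal Z$.

For an integer vector $g\in\mathcal Z$, define
\[
\Pi_\pm\equiv\prod_{x:\pm g_x>0}m^{-|g_x|}\nu_x(\nu_x-1)\cdots(\nu_x-|g_x|+1).
\]
The two products have the same degree, and $\E[\Pi_+F(\nu)]=\E[\Pi_-F(\nu+g)]$ for all $F$. Taking $F=1$ shows that $\Pi_\pm$ have the same mean and the same positive limit. Take $F$ to be a smooth compactly supported function $f$ of $(\nu-\E\nu)/\sqrt m$, and linearize $\Pi_+-\Pi_-$ about $\E\nu$. In the limit,
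\[
\E\Bigl[f(\xi)\sum_{x:\mu_x>0}g_x\xi_x/\mu_x\Bigr]=\E[g\cdot\nabla f(\xi)].
\]
Integer vectors span $\mathcal Z$, so $\xi$ is normal.

Given $\nu$, the rows are permuted uniformly within the strata of equal row sums. So $\E[T\mid\nu]$ is an affine function of $\nu$ with bounded slopes, and $\E[W\mid\nu]$ has only normal limit points. A stratum with $m_r\ge2$ rows contributes
\[
\frac{m_r}{m_r-1}\sum_i(a_i-\bar a)'\Sigma_r(a_i-\bar a)
\]
to $\V(T\mid\nu)$. Here $a_i$ is the vector of scores in row $i$, $\bar a$ is its stratum mean, and $\Sigma_r$ is the empirical covariance matrix of the rows of $Z$ in the stratum. This expression is Lipschitz in $\nu$ with a constant depending only on $n$. Along a further subsequence, $\V(W\mid\nu)$ therefore converges in probability to a constant.

If this constant is positive, the stratified combinatorial CLT \citep[Theorem 2.1]{Tuv} applies conditionally on $\nu$, because the scores are bounded and the variance diverges. If it is zero, $W-\E[W\mid\nu]$ is negligible. In both cases $W-\E[W\mid\nu]$ is asymptotically normal and independent of $\xi$. \qed

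\section{Proof of Proposition \ref{prop:margins}}\label{app:margins}
\paragraph*{Part (a)}
Let row $1$ and column $1$ have the largest sums, so that $p_{11}=\max_up_u$. Fix $i\ne1$. Let $\mathcal O$ be the set of columns where rows $1$ and $i$ both have a one, and $\mathcal D$ the set where they differ. Conditioning on $Z_1+Z_i$ gives
\[
r_1p_{i1}-r_ip_{11}=(r_1-r_i)\Bigl\{P(1\in\mathcal O)-\sum_l\E\frac{1(1\in\mathcal D,\,l\in\mathcal O)}{|\mathcal D|}\Bigr\}.
\]
On the event in the sum, exchange columns $1$ and $l$ within these two rows. The two column sums left to the other rows then differ by $|c_1-c_l-1|$ instead of $c_1-c_l+1$. The number of completions does not decrease: given all other columns it is a binomial coefficient, which moves toward the center. So the sum is at most $\sum_l\E[1(1\in\mathcal O,\,l\in\mathcal D)/|\mathcal D|]\le P(1\in\mathcal O)$. Hence $r_ip_{11}\le r_1p_{i1}$, and we sum over $i$.

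\paragraph*{Part (b)}
For $u=(i,j)$, let $n_u$ be the number of available switches containing $u$. We have
\begin{equation}\label{eq:count}
n_u\le N\ \text{ if }Z_u=1,\qquad r_ic_j-N\le n_u\le r_ic_j\ \text{ if }Z_u=0,
\end{equation}
and $\E[Z_un_u]=\E[(1-Z_u)n_u]$. Thus $N\ge\rho(r_ic_j-N)$, which gives the first claim. Every cell is therefore light when $\delta\le\rho/2$.

Assume $r_{\max}\le c_{\max}$, so that $r_{\max}\sqrt{c_{\max}}\le(2N/\rho)^{3/4}$. Put $F_{lj}\equiv c_l-\sum_kZ_{kl}Z_{kj}$. Then $n_{ij}=\sum_l(1-Z_{il})F_{lj}$ when $Z_{ij}=1$. By Lemma \ref{lem:neg}, $\E F_{lj}\ge\rho c_l$ for $l\ne j$.

Apply the moment bound of Lemma \ref{lem:var}(a) to $F_{lj}$ and to $\sum_lF_{lj}=N-\sum_kr_kZ_{kj}$. Outside an event whose probability is at most $C_KN^{-K}$ for every $K$, all of these variables are within $N^{0.1}\sqrt{c_j}$ and $N^{0.1}r_{\max}\sqrt{c_j}$ of their means, respectively. For $N\ge C\rho^{-C}$, every treated cell then satisfies
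\begin{equation}\label{eq:partners}
n_{ij}\ge\rho\sum_l(1-Z_{il})c_l-N^{0.9}.
\end{equation}
Since $c_j\le(1-\rho)m\le(1-\rho)N$, Lemma \ref{lem:neg} gives
\[
r_ic_j\ge\E[Z_{ij}n_{ij}]\ge p_{ij}(\rho^3N-N^{0.9})-1,
\]
so $p_{ij}\le4\rho^{-3}r_ic_j/N$. For any set $J$ of at most $r_{\max}$ columns, a largest row $i$ has $\sum_{l\notin J}p_{il}\ge\rho r_{\max}$. Hence
\begin{equation}\label{eq:mass}
\sum_{l\notin J}c_l\ge\rho^4N/4 .
\end{equation}
Inserting this in \eqref{eq:partners} proves (b). In fact $P(\cG^c)\le C_KN^{-K}$ for every $K$.

\paragraph*{Part (c)}
At most $c_{\max}$ rows are not light, and at most $c_{\max}$ rows have a one in column $j$. The same holds for columns, with $r_{\max}$. Every treated cell outside these rows and columns is a light partner of the treated cell $(i,j)$. There are at least $N/2$ of them. \qed

\section{Proof of Theorem \ref{thm:BE}}
Here $\lesssim$ hides factors $C\delta^{-C}$, and $\asymp$ denotes a two-sided bound. Since $\sigma\le4$, we may assume that $1/\eta$, and hence $N$, exceeds any given factor of this kind. For $u=(i,j)$ put
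\[
\pi_u\equiv r_ic_j/N,\qquad\theta_u\equiv\min(\pi_u,1/\pi_u)\ge1/N,\qquad\Lambda_u\equiv N+r_ic_j .
\]
Call $u$ \emph{saturated} if $\pi_u>2/\delta$. Light rows and light columns contain no saturated cells. Let $Y_u\equiv1-Z_u$ for saturated cells and $Y_u\equiv Z_u$ otherwise. We use only tetrads $t=(i,j,k,l)$ with $(k,l)$ light.

\paragraph*{Step 1: Probabilities of small patterns}
By \eqref{eq:count},
\begin{equation}\label{eq:nu}
n_u\lesssim\theta_u\Lambda_u\ \text{ if }Y_u=0,\qquad n_u\gtrsim\Lambda_u\ \text{ on }\cG\cap\{Y_u=1\}.
\end{equation}
At most $\eta N$ available switches contain two given cells. Let $\cB$ be an event prescribing at most six entries other than $Z_u$. Counting switches through $u$ that avoid these entries gives
\begin{equation}\label{eq:upper}
P(\cB,Y_u=1)\lesssim\theta_uP(\cB,Y_u=0)+N^{-20}.
\end{equation}
Consequently $P(\cB)\lesssim P(\cB,Y_u=0)+N^{-20}$, and $\E Y_I\lesssim\prod_{u\in I}\theta_u$ for $|I|\le4$.

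Suppose that $\cB$ prescribes no ones in row $k$. On $\cB\cap\cG$ there are at least $r_k\delta N/2$ ways to switch a treated cell of row $k$ with a light partner while avoiding the prescribed entries. Each produces a treated cell $(k,l')$ with $l'$ light, and such a cell lies in at most $N$ switches. So
\begin{equation}\label{eq:light}
\sum_{l'\text{ light}}P(\cB,Z_{kl'}=1)\gtrsim r_k\bigl(P(\cB)-N^{-20}\bigr).
\end{equation}

Now let $(k,l)$ be unsaturated. Let $\cB$ be either the sure event or $\{Z_{ij}=1,Z_{il}=Z_{kj}=0\}$, where $(i,j,k,l)$ is a tetrad. Put $\cB'\equiv\cB\cap\{Z_{kl}=0\}$. Count the switches that fill $(k,l)$, and then use \eqref{eq:upper} and \eqref{eq:light}:
\[
NP(\cB,Z_{kl}=1)\ge\sum_{k'}\sum_{l'\text{ light}}P(\cB',Z_{k'l}=Z_{kl'}=1,Z_{k'l'}=0)\gtrsim r_kc_lP(\cB')-N^{-16}.
\]
The sure event gives $p_{kl}\gtrsim\pi_{kl}$. For saturated $u$, we have $p_u\gtrsim1$, and counting switches gives $r_ic_j(1-p_u)\gtrsim N$. Hence $v_u\asymp\E Y_u\asymp\theta_u$ for all $u$. The other choice of $\cB$ now gives $q_t\gtrsim\min(\pi_{ij},1)\pi_{kl}$.

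For $I\subset t$, let $J_{t,I}$ indicate that the entries in $t\setminus I$ agree with one of the two patterns of $t$. Put $\tilde Y_I\equiv\prod_{u\in I}(Y_u+\theta_u)$ and $\kappa_t\equiv1/\Lambda_{ij}$. Since $\pi$ has rank one, both patterns satisfy $\prod_{u\in t}\theta_u^{Y_u}\asymp\min(\pi_{ij},1)\pi_{kl}$. Therefore, for $I\ne\emptyset$,
\begin{equation}\label{eq:three}
\E[\tilde Y_IJ_{t,I}]\lesssim q_t,\qquad\sum_{t\ni u}\kappa_tq_t\lesssim v_u,\qquad\sum_{t\supset I}\kappa_tJ_{t,I}\lesssim1 .
\end{equation}
For the second bound, note that $\kappa_tq_t\asymp\theta_{ij}\pi_{kl}/N$ and that only $(i,j)$ can be saturated. For the third, note that at most $\Lambda_u$ rectangles through $u$ have their other three entries in a switch pattern.

\paragraph*{Step 2: Approximation by a switching statistic}
Let $\bar r,\bar c$ be the probability vectors proportional to $r,c$ on the light rows and columns. These carry at least $\delta N$ treated cells, so $\bar r_k\bar c_l\asymp\pi_{kl}/N$. Put $w_t\equiv v_{ij}a_{ij}\bar r_k\bar c_l/q_t$. Then $|w_t|\lesssim\kappa_t|a_{ij}|$, and $\sum_tw_t^2q_t\lesssim1/N$ by \eqref{eq:three}. Since $a$ is centered, \eqref{eq:cycle} and \eqref{eq:AB} give the exact identities
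\begin{equation}\label{eq:exact}
\E\Gamma=1,\qquad a_u=\E[A_u\mid Z_u=1]+\E[B_u\mid Z_u=0].
\end{equation}

Put $R_I\equiv\sum_{t\supset I}|w_t|J_{t,I}$. For $|I|\ge2$ this sum has at most $8\eta N$ nonzero terms. By the Cauchy--Schwarz inequality and \eqref{eq:three},
\begin{equation}\label{eq:key}
\sum_{|I|\ge2}\E[\tilde Y_IR_I^2]\lesssim\eta N\sum_tw_t^2q_t\lesssim\eta .
\end{equation}
Let $G_u$ stand for $A_u-\E A_u$ or $B_u-\E B_u$. Since $|\partial_IG_u|\le R_{I\cup\{u\}}$, Lemma \ref{lem:var}(d) and \eqref{eq:key} give $\sum_u\theta_u\E G_u^2\lesssim\eta$.

We need the same bound with $Y_u$ in place of $\theta_u$. Let $Z'$ run over the matrices obtained from $Z$ by a switch through $u$. Use $G_u(Z)^2\le2G_u(Z')^2+2(G_u(Z')-G_u(Z))^2$, reverse the switch in the first term, and apply \eqref{eq:nu}. This gives
\[
\E[Y_uG_u^2]\lesssim\theta_u\E G_u^2+\sum_{I\ni u,\,|I|\ge2}\E\Bigl[Y_u\frac{n_I}{\Lambda_u}R_I^2\Bigr]+N^{-20}\max G_u^2,
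\]
where $n_I$ counts the available switches containing $I$. The last term is negligible, because $\max_ua_u^2\lesssim N$ and so $\max G_u^2\lesssim N^3$. If $I$ is not contained in a row or column, then $n_I\le1$, and such sets contribute $\lesssim\sum_tw_t^2q_t$ in total.

For the remaining sets we claim that $Y_un_I/\Lambda_u\lesssim\tilde Y_I$. By symmetry, take $I=\{u,u'\}$ with $u=(i,j)$ and $u'=(i,l)$. The claim is clear unless $Y_u=1$, $Y_{u'}=0$ and $Z_u\ne Z_{u'}$. In that case either both cells are unsaturated and $n_I\le c_l\le N\pi_{u'}$, or both are saturated and $n_I\le c_j\le\Lambda_u\theta_{u'}$.

Thus $\sum_u\E[(Y_u+\theta_u)G_u^2]\lesssim\eta$ by \eqref{eq:key}. By Jensen's inequality, this also bounds $\sum_u\theta_u\E[G_u\mid Z_u=z]^2$ for $z=0,1$. With \eqref{eq:exact} we obtain $\sum_u\E[Y_u(\partial_uT^w-a_u)^2]\lesssim\eta$. Finally $|\partial_IT^w|\le2R_I$, so Lemma \ref{lem:var}(d) yields
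\begin{equation}\label{eq:close}
\E(T^w-T)^2\lesssim\eta .
\end{equation}
Since $\E[T^wT]=1$, this proves the variance bound.

\paragraph*{Step 3: Completing the proof}
By Stein's method \citep[Lemma 2.4]{CGS}, it suffices to bound $|\E[Tf(T)-f'(T)]|$ when $|f|,|f'|,|f''|\le2$. By \eqref{eq:stein} and \eqref{eq:close}, this is
\[
\lesssim\sqrt\eta+\E|\Gamma-\E\Gamma|+\sum_t|w_t|q_t\min(|\Delta_t|,\Delta_t^2).
\]
Put $\bar a_t\equiv\max_{u\in t}|a_u|$, so that $|w_t\Delta_t|\lesssim\kappa_t\bar a_t^2$. By \eqref{eq:three}, the tetrads with $\bar a_t>\epsilon$ contribute $\lesssim\sum_uv_ua_u^21(|a_u|>\epsilon)$ to the last two terms.

Let $\beta_4\equiv\sum_uv_ua_u^41(|a_u|\le\epsilon)$. The other tetrads contribute $\lesssim\sum_uv_u|a_u|^31(|a_u|\le\epsilon)\le\sqrt{\beta_4}$ to the last term. Apply Lemma \ref{lem:var}(d) to their part of $\Gamma$, and use the Cauchy--Schwarz inequality with weights $\kappa_tJ_{t,I}$. By \eqref{eq:three}, the variance of this part is $\lesssim\sum_{t:\bar a_t\le\epsilon}\kappa_tq_t\bar a_t^4\lesssim\beta_4$. \qed

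\section{Proof of Theorem \ref{thm:lind}}
Replacing $Z$ by $1-Z$ where necessary, assume $\max_up_u\le1-\rho$, and delete empty rows and columns. The upper variance bound is Lemma \ref{lem:var}(b). By Lemma \ref{lem:reduce}, it suffices to consider a sequence of single layouts with $\tau=1$. We must show that $\liminf\sigma>0$ and that, under \eqref{eq:lind}, all limit points of $T$ are normal. Passing to a subsequence leaves three cases.

If $N$ is bounded, there are finitely many possible margins and \eqref{eq:lind} cannot hold. For small $|\lambda|$, the array $p_u+\lambda v_ua_u$ has the prescribed margins and entries in $[0,1]$. By total unimodularity it is a mixture of feasible binary matrices. Hence $\sigma=0$ forces $\tau=0$, and the two quadratic forms are comparable.

If $N\to\infty$ and $\eta\to0$, apply Proposition \ref{prop:margins}(b) and Theorem \ref{thm:BE}.

Otherwise $N\to\infty$ and, after transposing, $c_{\max}/N$ is bounded below. By Proposition \ref{prop:margins}(b), $r_{\max}\le R$ for a constant $R$, so $m\asymp N$. We treat this case in three steps. Implied constants now depend on $R$ and $\rho$.

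\paragraph*{Step 1: The law of two rows}
Identify a row with its set of treated columns. Put $\gamma_j\equiv c_j/N$, $\gamma(x)\equiv\prod_{j\in x}\gamma_j$ and $c_0\equiv\rho^4/8$. Choosing elements one at a time and using \eqref{eq:mass}, we see that
\begin{equation}\label{eq:avoid}
\sum_{|y|=d,\ y\cap(J\cup J')=\emptyset}\gamma(y)\asymp1\qquad\text{if }|J|+d\le r_{\max}+1\text{ and }\sum_{j\in J'}\gamma_j\le c_0 .
\end{equation}
Call two sets \emph{compatible} if they share no column of sum one. We claim that for $i\ne k$ and compatible $x,x'$ of sizes $r_i,r_k$,
\begin{equation}\label{eq:tworow}
P(Z_i=x,Z_k=x')\asymp\gamma(x)\gamma(x').
\end{equation}

Let $\cB$ be this event, and suppose $P(\cB)\ge N^{-2R-1}$. Then $P(\cG^c\mid\cB)\to0$ by Appendix \ref{app:margins}. Within the other rows, a treated cell has at least $\rho^5N/8-2R$ partners on $\cG$, and an untreated cell lies in at most $RN$ switches. So each of these cells is untreated with conditional probability $\gtrsim1$.

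Let $\tilde x$ be obtained from $x$ by replacing $j$ with $l$, and suppose it is compatible with $x'$. Then at least $c_l/2$ of the other rows contain $l$. By Lemma \ref{lem:neg}, the conditional mean number of them that do not contain $j$ is $\gtrsim c_l$. Each can be switched with row $i$, and there are at most $c_j$ reverse switches. So passing from $x$ to $\tilde x$ lowers the ratio of the two sides of \eqref{eq:tworow} by at most a constant factor.

Start from a pair that maximizes this ratio. The maximum is at least one, so this pair has probability at least $N^{-2R}$. Any other compatible pair can be reached from it by at most $4R$ such moves in the two rows. To see this, pass through a compatible pair that avoids all columns of sum one in both given pairs; one exists by \eqref{eq:avoid}. All the ratios are therefore comparable. By \eqref{eq:avoid} they are of order one, which proves \eqref{eq:tworow}.

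Summing gives $P(Z_i=x)\lesssim\gamma(x)$, $v_{ij}\lesssim\gamma_j$, and $q_t\gtrsim\gamma_j\gamma_l$ for every tetrad.

\paragraph*{Step 2: A spectral gap on additive functions}
Put $L\equiv H/m$ and $\cE(F)\equiv\E[F\,LF]$. We show that
\begin{equation}\label{eq:gap}
\V F\lesssim\cE(F)\qquad\text{for additive }F=\sum_if_i(Z_i).
\end{equation}
Choose a row $k$ with $\sum_{i\ne k}\|h_{ik}F\|_2^2\le2\cE(F)$. For $j\ne l$, let $y_i$ be a random $(r_i-1)$-set avoiding $j$ and $l$, with law proportional to $\gamma$, independently over $i$. Put
\[
d^i_{jl}\equiv f_i(y_i\cup\{j\})-f_i(y_i\cup\{l\}),\qquad\omega_{jl}\equiv\E d^k_{jl},\qquad\omega_{jj}\equiv0 .
\]
Two rows have boundedly many rearrangements. So \eqref{eq:tworow} gives
\[
\|h_{ik}F\|_2^2\gtrsim\sum_{j\ne l}\gamma_j\gamma_l\E\bigl[(d^i_{jl}-d^k_{jl})^2\,1(y_i,y_k\text{ compatible})\bigr].
\]
Given either set, incompatibility has probability $O(1/N)$. Also $\E(d^i_{jl}-d^k_{jl})^2=\E(d^i_{jl}-\omega_{jl})^2+\E(d^k_{jl}-\omega_{jl})^2$. The indicator can therefore be dropped, and the numbers $e_i\equiv\sum_{j\ne l}\gamma_j\gamma_l\E(d^i_{jl}-\omega_{jl})^2$ satisfy $\sum_ie_i\lesssim\cE(F)$.

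Next we show that $\omega$ is nearly a difference of column effects. Fix a row $i$ and distinct columns $j,l,j'$.
\begin{itemize}
\item If $r_i=1$ or $\min(\gamma_j,\gamma_l,\gamma_{j'})\le c_0$, evaluate $d^i_{jl}$, $d^i_{lj'}$ and $d^i_{j'j}$ at a common set avoiding all three columns.
\item Otherwise take an $(r_i-2)$-set $y$ avoiding all three, and evaluate them at $y\cup\{j'\}$, $y\cup\{j\}$ and $y\cup\{l\}$, respectively.
\end{itemize}
In both cases the three differences add up to zero. By \eqref{eq:avoid}, the sets used have total weight $\asymp1$. Hence
\[
\sum_{j,l,j'}\gamma_j\gamma_l\gamma_{j'}(\omega_{jl}+\omega_{lj'}+\omega_{j'j})^2\lesssim e_i .
\]
Put $\beta_j\equiv\sum_{j'}\gamma_{j'}\omega_{jj'}$ and $g_i(x)\equiv f_i(x)-\sum_{j\in x}\beta_j$. Jensen's inequality gives $\sum_{j,l}\gamma_j\gamma_l(\omega_{jl}-\beta_j+\beta_l)^2\lesssim e_i$, and so
\[
\sum_{|y|=r_i-1}\ \sum_{j,l\notin y}\gamma(y)\gamma_j\gamma_l\bigl\{g_i(y\cup\{j\})-g_i(y\cup\{l\})\bigr\}^2\lesssim e_i .
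\]
Join any two $r_i$-sets $x,\tilde x$ by a shortest sequence of exchanges. If it contains the step from $y\cup\{j\}$ to $y\cup\{l\}$, then $\gamma(x)\gamma(\tilde x)=\gamma(y)\gamma_j\gamma_l\gamma(\tilde y)$ for an $(r_i-1)$-set $\tilde y$. This set and the step determine $(x,\tilde x)$ up to boundedly many choices. Thus $\V g_i(Z_i)\lesssim e_i$. As $F-\sum_ig_i$ is constant, Lemma \ref{lem:var}(a) proves \eqref{eq:gap}.

\paragraph*{Step 3: Variance and asymptotic normality}
Lemma \ref{lem:var}(c) gives $\|LT\|_2^2\lesssim\cE(T)$. Since $\cE(T)\le\sigma\|LT\|_2$, we get $\cE(T)\lesssim\sigma^2$. Conversely, Step 1 and centering give
\[
\cE(T)\gtrsim\frac1m\sum_t\gamma_j\gamma_l\Delta_t^2=4\min_{\alpha,\beta}\sum_{i,j}\gamma_j(a_{ij}-\alpha_i-\beta_j)^2\gtrsim\tau^2 .
\]
This proves the lower variance bound.

Under \eqref{eq:lind}, Lemma \ref{lem:var}(b) lets us truncate the scores so that $|a_u|\le\epsilon$, where $\epsilon\to0$ slowly. Centering is not needed below. By \eqref{eq:gap}, there is an additive $F$ such that the orthogonal projection of $LF$ onto the additive functions equals $T$. Then $\cE(F)=\Cov(F,T)\lesssim\cE(F)^{1/2}$, so $\cE(F)\lesssim1$. By Lemma \ref{lem:var}(c), $\E(LF-T)^2\lesssim1/m$.

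Let $F^e,T^e$ be the values of $F,T$ after resampling the pair of rows $e$. Then $|T-T^e|\le4R\epsilon$. For a test function $f$,
\[
\E[LF\,f(T)]=\frac1{2m}\sum_e\E\bigl[(F-F^e)\{f(T)-f(T^e)\}\bigr]=\E[\Gamma^*f'(T)]+O(\epsilon),
\]
where $\Gamma^*\equiv(2m)^{-1}\sum_e\E[(F-F^e)(T-T^e)\mid Z]$. Here $\E\Gamma^*=\E[T\,LF]=\sigma^2$. Each summand depends on two rows only, so $\V\Gamma^*\lesssim\epsilon^2$ by Lemma \ref{lem:var}(c). Hence $\E[Tf(T)]-\sigma^2\E f'(T)\to0$. \qed

\section{Proof of Proposition \ref{prop:IV}}
Under $H_0$ the scores are fixed, and $\Sigma/M$ is bounded by Lemma \ref{lem:var}(b). For a unit vector $x$, the scores $a_u=\sqrt M\,x'\Sigma^{-1/2}q_u$ satisfy the hypotheses of Theorem \ref{thm:all} with $\sigma^2=M$. The Cram\'er--Wold device gives $\Sigma^{-1/2}Q\cond\cN(0,I_k)$. The last claim follows from \eqref{eq:var} by polarization. \qed

\end{document}
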